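# A Rate–Distortion Law for the Efficiency of Coalitions in Cournot Games with Gaussian Risk Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how efficient a Cournot market with uncertain capacities can be when a regulator chooses which firms form each coalition. For $N$ firms facing a common shock and independent noise, Zhang, Johari and Rajagopal bound the welfare loss of coalitions of size $m$ by $O((m/N)^2+1/m)$, which is $O(N^{-2/3})$ at best. We take the Gaussian case of their model and add Gaussian risk factors, with loadings that are independent Gaussian draws known to the regulator. With probability as close to one as desired, the smallest welfare loss over all partitions has the order of
$$\min_{1\le m\le N}\Big\{(m/N)^2+D(m\log N)/m\Big\},$$
where $D$ is the distortion–rate function of a firm's loadings plus its private noise variance. The same law holds for output, with $m/N$ as the first term. For a fixed risk structure, the rate $N^{-2/3}$ is therefore optimal if and only if there is private noise. With no private noise and a fixed number of equal factors, coalitions of bounded average size have welfare loss of order $N^{-2}$, as in Cournot competition without uncertainty.

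**Index Terms:** Cournot Games, Coalitions, Efficiency, Factor Models, Rate–Distortion Theory, Random Partitioning

## I. Introduction

In a Cournot market, each producer announces a quantity, and the price falls with the total. Competition alone makes such a market efficient. With linear demand and $N$ producers who have no costs, the relative loss of welfare is $(N+1)^{-2}$ and that of output is $(N+1)^{-1}$.

Zhang, Johari and Rajagopal [1] showed that this fails when producers commit before learning their capacities and pay for any shortfall. Small producers then hold back. Coalitions pool the risk, but they also acquire market power. For firms facing a common shock and independent noise, [1, Theorem 2] bounds the losses of equal coalitions of size $m$ by
$$O\big((m/N)^2+1/m\big)\ \text{ in welfare},\qquad O\big(m/N+1/m\big)\ \text{ in output}.\tag{1}$$
The best choices of $m$ give $N^{-2/3}$ and $N^{-1/2}$.

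The term $1/m$ comes from the law of large numbers, and it does not depend on who belongs to a coalition. In electricity markets, membership matters. Wind farms respond in different ways to the same weather patterns, so a few well-chosen farms may offset one another better than many arbitrary ones. The case study in [2] accordingly forms groups by a greedy rule based on the covariance matrix, and leaves the best grouping undetermined. This raises our question: by how much can the choice of members improve on (1)?

We answer it up to constant factors for a Gaussian factor model with independent Gaussian loadings. *First*, we prove a lower bound that holds for all partitions at once, including unequal ones. The choice of members can at best replace the variance in (1) by the distortion of a code that spends about $m\log N$ nats on one loading vector. *Second*, we prove that partitions attaining this bound exist, for every sequence of factor variances. *Finally*, we evaluate the resulting law. With $d$ equal factors and no private noise, the best welfare loss has order $(d/N)^2$ for $d\le N^{2/3-\varepsilon}$. In the same model, it has the order $N^{-2/3}$ of [1] exactly when $d=\Omega(N^{2/3}\log N)$.

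The benefit of pooling Gaussian risks goes back to Eppen [3]. The problem of forming groups with similar means is known as anticlustering [4]. For random inputs, the optimal split into two groups was analyzed in [5] for numbers and in [6], [7] for Gaussian vectors. A fixed number of groups of random numbers is treated in [8]. Here the number of groups must be polynomial, or even linear, in $N$. Bárány and Doerr [9] allow any number of groups and arbitrary bounded vectors, with an error of order $d$ in each group sum. For fixed $d$, an error of that size yields only a welfare bound of order $1/N$.

The work closest to our construction is that of Venkataramanan, Joseph and Tatikonda [10]. They use the second moment method to show that sparse sums of Gaussian vectors make good lossy codes. A code needs one good subset for a given target, whereas we need disjoint good subsets that cover every firm. We also borrow the idea of comparing a random instance with a planted one (see, e.g., [11]), and the idea of keeping the distribution of unused items under exact control [12], [7]. Our addition is a planted coalition that is so hard to detect that the comparison can be repeated up to order $N$ times.

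Section II describes the market and reduces efficiency to two statistics of a partition. Section III states the law and its consequences. Section IV gives the two partitioning theorems behind it, and Section V concludes. Proofs are in the appendices.

## II. Technical Preliminaries

We use the two-stage market of [1]. Quantities are committed first, and a total commitment $y$ sells at the price $p(y)$. The capacities $X_1,\dots,X_N$ are then realized, and each unit of shortfall costs $1$.

**Assumption 1.** The function $p$ is concave, differentiable and strictly decreasing on $[0,\infty)$, with $p(0)>0$ and $p'(0^+)<0$.

Let $y_{\max}$ be the zero of $p$, and let $U(y)=\int_0^y p(z)\,dz$. Logarithms are natural.

### A. Risk Factors

**Assumption 2.** The capacity of firm $i$ is
$$X_i=\frac1N\Big(Z+\sum_{j\ge1}\sqrt{\lambda_j}\,g_{ij}W_j+\nu\xi_i\Big),$$
where $\lambda_j\ge0$, $\nu\ge0$ and $\nu^2+\sum_j\lambda_j\le1$. Here $Z\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$, the variables $W_j,\xi_i,g_{ij}$ are standard normal, and all are independent. The maximum of $U(y)-\mathbb E(y-Z)^+$ over $y\ge0$ is positive and is attained at a point $y_0<\mu$.

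We call $Z$ the common shock, $W_j$ the factors, $\sqrt{\lambda_j}g_{ij}$ the loadings, and $\nu\xi_i$ the private noise. The loadings are drawn once and are public before coalitions form. Expectations in payoffs are conditional on the loadings, and the probabilities in our theorems refer to their draw.

When every $\lambda_j$ is zero, this is the Gaussian case of the additive model of [1]. The condition $y_0<\mu$ corresponds to a hypothesis of [1, Theorem 2], and the positive maximum makes the welfare ratio meaningful. Both hold, for example, if $p(y)=1-y$, $\mu=1.1$ and $\sigma\le1$.

Both assumptions are in force throughout. We fix $p,\mu,\sigma$, while $(\lambda_j)$ and $\nu$ may depend on $N$. The letters $c,C$ denote positive constants that may change from line to line and depend at most on $p,\mu,\sigma$.

### B. Coalitions and Efficiency Ratios

Let $S_1,\dots,S_K$ be a partition of the firms into nonempty coalitions, and put $X(S_k)=\sum_{i\in S_k}X_i$. Coalition $k$ chooses $x_k\ge0$ and receives
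$$p(y)x_k-\mathbb E\big(x_k-X(S_k)\big)^+,\qquad y=\sum_lx_l .$$
This game has a unique Nash equilibrium [1, Proposition 1]. The benchmark is a system operator who maximizes $U(y)-\mathbb E(y-\sum_iX_i)^+$, with maximizer $y^*$. The efficiency ratios of the equilibrium are
$$r_W=\frac{U(y)-\sum_k\mathbb E(x_k-X(S_k))^+}{U(y^*)-\mathbb E(y^*-\sum_iX_i)^+},\qquad r_O=\frac y{y^*}.$$
We write $r_W^*$ and $r_O^*$ for their maxima over all partitions.

### C. Market Power and Imbalance

Represent firm $i$ by the vector
$$a_i=\big((\sqrt{\lambda_j}g_{ij})_{j\ge1},\ \nu\mathbf e_i\big)\in\ell^2\oplus\mathbb R^N,$$
where $\mathbf e_i$ is a coordinate vector. Let $\bar a$ be the mean of all the $a_i$, and let $\bar a_k$ be their mean over $S_k$. With $w_k=|S_k|/N$ and $v_k=|\bar a_k-\bar a|^2$, define
$$H=\sum_kw_k^3,\qquad V=\sum_kw_kv_k,\qquad \underline V=\sum_kw_k\min(1,v_k).$$
The index $H$ measures market power and satisfies $H\ge K^{-2}$. The *imbalance* $V$ measures how far the coalitions are from being scaled copies of the whole market.

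Call the loadings *regular* if $|\bar a|\le N^{-1/3}$ and $\max_i|a_i|\le N^{1/6}$. We have $\mathbb E|\bar a|^2\le1/N$, and $\mathbb E|a_i|^{12}\le C$ by Minkowski's inequality. By Markov's inequality, the loadings are regular with probability $1-O(N^{-1/3})$.

**Proposition 1.** *For $N\ge C$ and regular loadings, every partition satisfies*
$$c\,(K^{-2}+\underline V)\le1-r_W\le C\,(H+V),$$
$$c\,(K^{-1}+\underline V)\le1-r_O\le C\,(\sqrt H+V).$$

The proof is in Appendix A. For a partition chosen without looking at the loadings, $\mathbb EV=(\nu^2+\sum_j\lambda_j)(K-1)/N$. With equal sizes, Proposition 1 then gives (1) in probability.

### D. The Distortion–Rate Function

For $R>0$, let $\theta>0$ solve the first equation below, and define $D(R)$ by the second:
$$\frac12\sum_j\log^+\frac{\lambda_j}\theta=R,\qquad D(R)=\nu^2+\sum_j\min(\lambda_j,\theta).\tag{2}$$
If every $\lambda_j$ is zero, put $D(R)=\nu^2$. The function $D$ is continuous, nonincreasing and at most $1$. Apart from the term $\nu^2$, (2) is the reverse water-filling formula for a Gaussian source with variances $\lambda_j$ [13, Ch. 10]. Our proofs use only the formula.

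## III. Optimal Coalitions

For $s\in\{1,2\}$, define the following minimum over real $m$:
$$\Psi_s=\min_{1\le m\le N}\Big\{\Big(\frac mN\Big)^s+\frac{D(m\log N)}m\Big\}.\tag{3}$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\eta>0$ there are $C_\eta$ and $N_\eta$, depending only on $\eta,p,\mu,\sigma$, such that for $N\ge N_\eta$, with probability at least $1-\eta$,*
$$c\,\Psi_2\le1-r_W^*\le C_\eta\Psi_2\qquad\text{and}\qquad c\,\Psi_1\le1-r_O^*\le C_\eta\Psi_1 .$$

The proof is in Appendix E. To interpret (3), note that specifying a partition takes about $N\log N$ nats, or $m\log N$ per coalition. The theorem says that, up to constants, this freedom removes as much risk as an optimal code of that rate. Ignoring the loadings corresponds to rate zero.

Below, a loss *has order* $f$ if, for every $\eta>0$ and all large $N$, it lies between two positive constant multiples of $f$ with probability at least $1-\eta$. These constants may depend on $\eta$ and on parameters held fixed. The corollaries are proved in Appendix F. The first determines when the rates of [1] can be improved.

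**Corollary 1.** *Fix $(\lambda_j)$ and $\nu$. If $\nu>0$, the smallest welfare and output losses have orders $N^{-2/3}$ and $N^{-1/2}$. If $\nu=0$, they are $o(N^{-2/3})$ and $o(N^{-1/2})$ in probability.*

The second shows how the rates depend on the number of factors.

**Corollary 2.** *Let $\nu=0$ and $\lambda_1=\dots=\lambda_d=1/d$, where $d$ may depend on $N$. Put*
$$m_s=\frac d{\log N}\log\Big(1+\frac{N^{s/(s+1)}\log N}d\Big).$$
*The smallest welfare and output losses have orders $(m_2/N)^2$ and $m_1/N$. Moreover, for fixed $\varepsilon>0$:*

1. *The welfare loss has order $(d/N)^2$ if $d\le N^{2/3-\varepsilon}$. It has order $N^{-2/3}$ if and only if $d=\Omega(N^{2/3}\log N)$.*
2. *If $d\le N^{1/2-\varepsilon}$, the output loss has order $d/N$, and a single partition attains both optimal orders.*
3. *Fix $d$ and $A>0$. With probability tending to one, every partition with $1-r_W\le A/N^2$ has average size $N/K\ge d+1-\varepsilon$.*

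For fixed $d$, the market thus recovers the rates of Cournot competition without uncertainty. By Theorem 3 below, coalitions of average size $O(d)$ suffice. Part 2 contrasts with (1), where welfare and output call for different sizes.

**Example 1.** Let $\nu=0$ and let $\lambda_j$ be a fixed positive multiple of $j^{-b}$, with $b>1$. Setting $\theta=\lambda_n$ in (2) gives $R=\Theta(n)$ and $D=\Theta(n^{1-b})$. Hence $D(R)=\Theta(R^{1-b})$ for $R\ge1$. Balancing the terms of (3) gives
$$\Psi_s=\Theta\Big(\big(N^b\log^{b-1}N\big)^{-s/(s+b)}\Big).$$
Up to the logarithmic factor, every welfare exponent strictly between $2/3$ and $2$ occurs.

## IV. Balanced Partitions

By Proposition 1, it remains to determine how small the imbalance can be when there are many coalitions. The results of this section concern only the vectors $a_i$.

### A. Lower Bound

**Theorem 2.** *With probability at least $1-1/N$, every partition into $K\ge4$ coalitions satisfies*
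$$\underline V\ge\frac K{12N}\,D\Big(\frac{16N}K\log N\Big).$$

The proof is a counting argument, given in Appendix B.

### B. Construction

**Theorem 3.** *For every $\eta>0$ there are $C_\eta$ and $N_\eta$, depending only on $\eta$, with the following property. Let $N\ge N_\eta$ and $1\le\ell\le2N^{2/3}$. With probability at least $1-\eta$, some partition satisfies*
$$H\le C_\eta(\ell/N)^2,\qquad V\le C_\eta\,D(\ell\log N)/\ell .$$

The proof, in Appendix D, removes one coalition at a time. The difficulty is that selecting a good coalition biases the firms that remain. We therefore couple the current pool with one in which a good coalition has been planted. Removing the planted coalition leaves a pool that is exactly Gaussian after centering.

For a set $P$ of firms, let $\mathcal H_P\subset\mathbb R^N$ consist of the vectors that are supported on $P$ and sum to zero. Let $\Pi_P$ be the orthogonal projection onto $\mathcal H_P$. Suppose $|P|=n$ and $S\subset P$, with $|S|=m$ and $2\le m<n$. Let $u_S$ be the unit vector in the direction of $\mathbf 1_S-(m/n)\mathbf 1_P$. Then $\mathcal H_P=\mathcal H_S\oplus\mathbb Ru_S\oplus\mathcal H_{P\setminus S}$. On $\mathcal H_P$, define
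$$A_S=\frac1{m-1}\Pi_S-u_Su_S^{\mathsf T}.\tag{4}$$

Given $\epsilon_1,\dots,\epsilon_d\in(0,1)$, let $Q_S$ be the law of $d$ independent centered Gaussian vectors in $\mathcal H_P$ with covariances $I+(1-\epsilon_j)A_S$. The $j$th vector has variance $\epsilon_j$ along $u_S$, so the coalition $S$ is well balanced when the $\epsilon_j$ are small. The first term of (4) makes the trace zero, which helps to conceal $S$.

Let $Q$ be the average of $Q_S$ over all $m$-subsets $S$, and let $\gamma$ be the standard Gaussian law on $\mathcal H_P^d$. Write $\chi^2(Q\|\gamma)=\int(dQ/d\gamma)^2d\gamma-1$.

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*
$$C_0\le m\le n^{19/20},\qquad R':=\frac12\sum_j\log\frac1{\epsilon_j}\le c_0\,m\log n .$$
*Then $\chi^2(Q\|\gamma)\le C_0d^2n^{-7/4}$. If also $d\le m$, then $\chi^2(Q\|\gamma)\le C_0d^2n^{-2}$.*

The proof is in Appendix C. We apply the second bound to the strongest factors, which must be coupled exactly. There may be too many weaker factors for an exact coupling, but for them a mean square coupling based on the first bound suffices.

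**Remark 1.** The coalitions in Theorem 3 are unequal. They grow as the pool shrinks, and the last has order $(\ell^2N)^{1/3}$ members. The bound on $H$ says that the coalition of a uniformly chosen firm has mean square size $O(\ell^2)$. In particular, $N/K=O(\ell)$.

## V. Conclusion

For Gaussian factors with independent Gaussian loadings, we determined the order of the smallest welfare and output losses over all coalition structures. The tradeoff of [1] keeps its form, with a distortion–rate function in place of a variance. Its rates are optimal when private noise has a fixed positive variance. When the risk comes from a few factors alone, the choice of members recovers the rates of a market without uncertainty.

Two questions remain. *First*, our construction proves existence, and we do not know which rates can be attained in polynomial time as the number of factors grows. *Second*, for fixed $d$ we have placed the average size needed for welfare loss $O(N^{-2})$ between $d+1-o(1)$ and $O(d)$. We do not know its exact value, or whether every coalition can be kept bounded.

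## Appendix A: Proof of Proposition 1

Fix regular loadings and a partition. Write $X(S_k)/w_k=Z+Y_k$ and $\sum_iX_i=Z+Y_0$. The $Y_k$ are centered, jointly Gaussian and independent of $Z$. They satisfy $Y_0=\sum_kw_kY_k$ and $\mathbb E(Y_k-Y_0)^2=v_k$. With $\bar a_0=\bar a$, the variable $Z+Y_k$ has variance $\sigma_k^2=\sigma^2+|\bar a_k|^2$. Let $\Phi_k$ be its distribution function.

Assumption 2 implies $y_0>0$, because the payoff at zero is negative. Uniformly over regular loadings, $\sigma_0\to\sigma$. Hence $y^*\to y_0\in(0,\mu)$, and the operator's payoff tends to a positive constant. It therefore suffices to bound the absolute welfare gap $L$ and the output gap $\delta=y^*-y$.

Put $z_k=x_k/w_k$ and $\beta=-p'(y)$. The first order conditions are $p(y^*)=\Phi_0(y^*)$ and
$$p(y)-\beta x_k\le\Phi_k(z_k),\quad\text{with equality if }x_k>0.\tag{5}$$
They imply $y,y^*\le y_{\max}$, and so $c\le\beta\le C$.

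*Welfare.* Let $\phi(u)=\mathbb E(u-Z)^+$, so that $\phi''$ is the density of $Z$. Put $T_k=(z_k-y^*)-(Y_k-Y_0)$ and $\tau_k^2=\mathbb ET_k^2=(z_k-y^*)^2+v_k$. Define
$$B_k=\mathbb E\big[\phi(z_k-Y_k)-\phi(y^*-Y_0)-\phi'(y^*-Y_0)T_k\big].$$
We have $\sum_kw_kT_k=y-y^*$ and $\mathbb E\phi'(y^*-Y_0)=p(y^*)$. Hence the welfare gap of any commitment vector is
$$\big[U(y^*)+p(y^*)(y-y^*)-U(y)\big]+\sum_kw_kB_k.\tag{6}$$

The bracket is at least $c\delta^2$, since $p'\le p'(0^+)<0$. The integrand of $B_k$ lies between $0$ and $CT_k^2$, and it is at least $c\min(1,T_k^2)$ when $|Y_0|\le1$. Since $\mathbb ET_k^4\le3\tau_k^4$, the Paley–Zygmund inequality gives $\Pr(|T_k|\ge\tau_k/2)\ge3/16$. Also $\Pr(|Y_0|>1)\le N^{-2/3}$. Thus $c\min(1,\tau_k^2)\le B_k\le C\tau_k^2$, and
$$L\ge c\delta^2+c\sum_kw_k\min(1,\tau_k^2)\ge c\underline V.\tag{7}$$

We claim that $w_k\le C(|\delta|+\min(1,\tau_k))$. This is clear if $z_k<y^*/2$, since then $\tau_k\ge c$. Otherwise (5) gives
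$$\tfrac12\beta y^*w_k\le p(y)-p(y^*)+\mathbb E\big[\phi'(y^*-Y_0)-\phi'(z_k-Y_k)\big]\le C|\delta|+\min(1,C\tau_k).$$
Square the claim, sum with weights $w_k$, and use (7). This gives $K^{-2}\le H\le CL$, which completes the lower bound.

For the upper bound, let $x_k^*=w_ky^*$. By (6), this vector has gap at most $CV$. Welfare is concave in the commitments, with partial derivatives $p(y)-\Phi_k(z_k)$. So (5) yields
$$L\le CV+\beta\sum_kx_k(x_k^*-x_k)\le CV+C\sum_kw_k^2\min(1,\tau_k)\le CV+C\sqrt{HL}.$$
The second step uses that only terms with $z_k<y^*$ can be positive. The third uses Cauchy–Schwarz and (7). Hence $L\le C(H+V)$.

*Output.* Write $y^*=\mu-\zeta\sigma_0$, where $c\le\zeta\le C$. Put $z_k^*=(\mu-\zeta\sigma_k)^+$ and $\Gamma=y^*-\sum_kw_kz_k^*$. Then $\Gamma=\sum_kw_k\Gamma_k$, where
$$\Gamma_k=\min(\mu,\zeta\sigma_k)-\zeta\sigma_0-\zeta\langle\bar a,\bar a_k-\bar a\rangle/\sigma_0 .$$
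The Hessian of $a\mapsto(\sigma^2+|a|^2)^{1/2}$ lies between $\sigma^2(\sigma^2+|a|^2)^{-3/2}I$ and $I/\sigma$. Thus $\Gamma_k\le Cv_k$ always, and $\Gamma_k\ge cv_k$ if $\zeta\sigma_k\le\mu$. If $\zeta\sigma_k>\mu$, regularity gives $\Gamma_k\ge y^*-CN^{-1/6}\ge c$. Therefore
$$c\underline V\le\Gamma\le CV.\tag{8}$$

Let $\Phi$ be the standard normal distribution function. The price $p(y^*)=\Phi(-\zeta)$ stays in a compact subinterval of $(0,1/2)$. So there is a constant $\delta_0>0$ such that $\delta\le\delta_0$ implies $y\ge y^*/2$ and $p(y)\le1/2-c$. If $\delta>\delta_0$, the lower bound is immediate, because $K^{-1}+\underline V\le2$.

Suppose $\delta\le\delta_0$. If $x_k>0$, then (5) gives $z_k=\mu+\sigma_k\Phi^{-1}(p(y)-\beta x_k)$, which forces $z_k\le\mu$ and $\sigma_k\le C$. The derivative of $\Phi^{-1}$ is at least $1$ everywhere and at most $C$ on $[p(y^*),1/2]$. Hence
$$z_k\le z_k^*+C\delta^+-cx_k .$$
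This also holds if $x_k=0$. Summing with weights $w_k\ge x_k/\mu$ gives
$$\delta+C\delta^+\ge\Gamma+c\sum_kx_k^2\ge\Gamma+c/K .$$
By (8), $\delta>0$ and $\delta\ge c(\underline V+1/K)$.

In both cases $\delta>0$, so $p(y)\ge p(y^*)$. Suppose $z_k<z_k^*$. Then $\sigma_k<\mu/\zeta$, so $\Phi_k(z_k^*)=p(y^*)$ and $\Phi_k'\ge c$ on $[0,\mu]$. By (5), $\Phi_k(z_k)\ge p(y^*)-\beta\mu w_k$. Thus $z_k^*-z_k\le Cw_k$ for every $k$, and
$$\delta\le\Gamma+C\sum_kw_k^2\le CV+C\sqrt H.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

Fix $4\le K\le N$. Put $t=\lceil K/2\rceil$, so that $t-1\ge K/4$. Let $R=16(N/K)\log N$, with $\theta$ as in (2). For a fixed family of $t$ disjoint nonempty sets $S_1,\dots,S_t$, let
$$Y=\min_a\sum_{k\le t}|S_k|\,|\bar a_k-a|^2 .$$
In each coordinate, this is the squared norm of a projection of rank $t-1$. Hence $Y=(t-1)\nu^2+\sum_j\lambda_j\chi_j$, where the $\chi_j$ are independent chi-square variables with $t-1$ degrees of freedom.

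If every $\lambda_j$ is zero, then $Y=(t-1)D(R)$. Otherwise, let $D_0=D(R)-\nu^2$ and apply Markov's inequality to $\exp(-\sum_j\lambda_j\chi_j/(2\theta))$:
$$\Pr\Big(Y<\frac{t-1}3D(R)\Big)\le\exp\Big((t-1)\Big[\frac{D_0}{6\theta}-\frac12\sum_j\log\Big(1+\frac{\lambda_j}\theta\Big)\Big]\Big).$$
Since $\log(1+u)\ge\frac12\log^+u+\frac13\min(u,1)$, the right side is at most $e^{-(t-1)R/2}\le N^{-2N}$. There are at most $(t+1)^N\le N^N$ families. So, with probability at least $1-N^{1-N}$, we have $Y\ge KD(R)/12$ for every $K$ and every such family.

On this event, take any partition into $K$ coalitions. If $t$ of them have $v_k>1$, then $\underline V\ge t/N$, which suffices because $D\le1$. Otherwise, some $t$ of them have $v_k\le1$. For that family, $N\underline V\ge Y\ge KD(R)/12$. $\blacksquare$

## Appendix C: Proof of Lemma 1

All constants here are absolute. By taking $C_0$ large, we may assume that $m$ and $n$ are large and that $q:=m/n\le1/4$. We may also assume $d\ge1$.

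Let $S,T$ be independent uniform $m$-subsets of $P$. Put $t=|S\cap T|$, $\bar t=\mathbb Et=m^2/n$ and $\alpha=1/(m-1)$. Let $h$ be the sum of the moduli of the eigenvalues of $A_SA_T$.

*Step 1: The eigenvalues.* Let $\rho=\langle u_S,u_T\rangle=(t-\bar t)/(m(1-q))$. If $t=0$, then $A_SA_T=\rho\,u_Su_T^{\mathsf T}$, so $h=\rho^2\le4q^2$.

Suppose $0<t<m$, and let $x=t/m$. The sets $S,T$ cut $P$ into four cells. Decompose $\mathcal H_P$ into the four zero-sum spaces of the cells and the subspace of vectors that are constant on each cell. Both $A_S$ and $A_T$ preserve these five spaces. Their product is $\alpha^2I$ on $\mathcal H_{S\cap T}$, which has dimension $t-1$. It vanishes on the other three zero-sum spaces.

On the fifth space, $A_S=\alpha f_Sf_S^{\mathsf T}-u_Su_S^{\mathsf T}$, where $f_S$ is the unit vector in the direction of $\mathbf 1_{S\cap T}-x\mathbf 1_S$. The same holds for $T$. The inner products of $(f_S,u_S)$ with $(f_T,u_T)$ form the symmetric matrix
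$$B=\begin{pmatrix}1-x&\sqrt{\frac{x(1-x)}{1-q}}\\[4pt]\sqrt{\frac{x(1-x)}{1-q}}&\frac{x-q}{1-q}\end{pmatrix}.$$
So the nonzero eigenvalues of $A_SA_T$ on this space are those of $(\Lambda B)^2$, where $\Lambda=\mathrm{diag}(\alpha,-1)$.

The matrix $\Lambda B$ has trace $\tau=\alpha(1-x)-\rho$ and determinant $\alpha(1-x)q/(1-q)\in[0,4/n]$. Whether its eigenvalues are real or complex, their squared moduli sum to at most $\tau^2+8/n$. Therefore
$$h\le\alpha^2(t-1)+\tau^2+8/n.\tag{9}$$
This also holds for $t=m$, where $h=\alpha^2(m-1)+1$ and $\tau=-1$.

For $t=1$ we have $\tau=q(1-1/m)/(1-q)\le2q$. Since $q^2=\bar t/n$, it follows that
$$h\le12/n\qquad\text{if }t\le1\text{ and }\bar t\le1.\tag{10}$$
In every case, (9) and the formula for $t=0$ give $h\le C(1/n+(1+(t-\bar t)^2)/m^2)$. Outside the case (10), either $m^{-2}\le1/n$ or $|t-\bar t|\ge1$. Hence, always,
$$h\le C\Big(\frac1n+\frac{(t-\bar t)^2}{m^2}\Big)\le C.\tag{11}$$

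*Step 2: Moments.* The overlap $t$ is hypergeometric. We use two results of Hoeffding [14, Theorems 1 and 4]. The expectation of a convex function of $t$ is at most that for a binomial variable with parameters $m,q$. Also, for $q\le1/4$ and $z>0$,
$$\Pr(|t-\bar t|\ge z)\le2\exp\Big(-\frac{z^2\log(1/q)}{2m}\Big).$$
Indeed, his coefficients of $z^2/m$ for the two tails are $(1-2q)^{-1}\log\frac{1-q}q$ and $(2q(1-q))^{-1}$, and both are at least $\frac12\log(1/q)$.

We have $\log(1/q)\ge(\log n)/20$ and $q\log n\le C$. Integrating the tail bound and using (11), we obtain a constant $c_1>0$ such that
$$\mathbb Ee^{\kappa h}\le C,\qquad\kappa=c_1m\log n.\tag{12}$$

Next we show that
$$\mathbb E[h^2e^{mh}]\le Cn^{-2}.\tag{13}$$
If $\bar t>1$, the binomial comparison gives $\mathbb E(t-\bar t)^8\le C\bar t^4$, so $\mathbb Eh^4\le Cn^{-4}$. Since $2m\le\kappa$, Cauchy–Schwarz and (12) give (13).

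If $\bar t\le1$, then (10) handles $t\le1$. For $t=r\ge2$, (11) gives $h\le Cr^2/m^2$ and $mh\le Cr$. Also $\Pr(t=r)\le\binom mrq^r\le\bar t^2/r!$. These terms contribute at most
$$C\,\bar t^2m^{-4}\sum_{r\ge2}\frac{r^4e^{Cr}}{r!}\le Cn^{-2},$$
which proves (13).

Take $c_0=c_1/8$, so that $8R'\le\kappa$. By Hölder's inequality and (11)–(13),
$$\mathbb E[h^2e^{R'h}]\le(\mathbb Eh^{16/7})^{7/8}(\mathbb Ee^{8R'h})^{1/8}\le Cn^{-7/4}.\tag{14}$$

*Step 3: The divergence.* Let $A,A'$ be symmetric matrices of norm less than one. A Gaussian integration shows that the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ to the standard Gaussian have inner product $\det(I-AA')^{-1/2}$ under that Gaussian. This identity is standard in covariance testing; see, e.g., [15]. Since $\|A_S\|\le1$, it gives $1+\chi^2(Q\|\gamma)=\mathbb Ee^F$, where
$$F=\sum_{r\ge1}\frac1{2r}\Big(\sum_j(1-\epsilon_j)^{2r}\Big)\operatorname{tr}\big[(A_SA_T)^r\big].$$

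Let $F_1$ be the term with $r=1$. By permutation symmetry, $\mathbb EA_S$ is a multiple of the identity on $\mathcal H_P$. Its trace is zero, so $\mathbb EA_S=0$ and $\mathbb EF_1=0$. Thus $\chi^2(Q\|\gamma)=\mathbb E[e^F-1-F_1]$.

We have $|\operatorname{tr}[(A_SA_T)^r]|\le\min(h,h^r)$ and $1-(1-\epsilon_j)^2\ge\epsilon_j$. Hence $|F|$ and $|F_1|$ are at most $R'h$. If $h\le1/2$, then also $|F|\le dh$ and $|F-F_1|\le dh^2$, so
$$e^F-1-F_1\le dh^2+\tfrac12F^2e^{|F|}\le2d^2h^2e^{\min(d,R')h}.$$
If $h>1/2$, then $e^F-1-F_1\le2e^{R'h}\le2e^{\kappa h-\kappa/4}$. By (12), this case contributes at most $Cn^{-c_1m/4}\le Cn^{-2}$. Altogether,
$$\chi^2(Q\|\gamma)\le2d^2\,\mathbb E\big[h^2e^{\min(d,R')h}\big]+Cn^{-2}.$$
The two claims follow from (14) and (13), respectively. $\blacksquare$

## Appendix D: Proof of Theorem 3

We first combine two standard couplings.

**Lemma 2.** *Let $Q$ be a law on a product of two Euclidean spaces, and let $\gamma$ be the standard Gaussian law. Let $Q',\gamma'$ be their first marginals. There is a coupling of $(G',G'')\sim\gamma$ and $(\tilde G',\tilde G'')\sim Q$ with*
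$$\Pr(G'\ne\tilde G')\le\chi^2(Q'\|\gamma')^{1/2},\qquad\mathbb E|G''-\tilde G''|^2\le2\chi^2(Q\|\gamma).$$

*Proof.* Talagrand's inequality [16] states that any law can be coupled with the standard Gaussian at a mean square distance of at most twice its relative entropy. Apply it to the conditional law of $\tilde G''$ given $\tilde G'$. The resulting $G''$ is standard Gaussian and independent of $\tilde G'$. By the chain rule,
$$\mathbb E|G''-\tilde G''|^2\le2\,\mathrm{KL}(Q\|\gamma)\le2\chi^2(Q\|\gamma).$$
Now generate $G'$ from $\tilde G'$ and fresh randomness, using a maximal coupling. Then $G'$ is independent of $G''$. It differs from $\tilde G'$ with probability equal to the total variation distance, which is at most $\chi^2(Q'\|\gamma')^{1/2}$. $\blacksquare$

*Step 1: The factors.* Let $R=\ell\log N$ and $D=D(R)$, with $\theta$ as in (2). Define
$$J=\{j:\lambda_j>3\theta\},\qquad J'=\{j:\lambda_j>\sqrt N\theta\}\subset J .$$
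Both sets are taken to be empty if every $\lambda_j$ is zero. Put $d=|J|$, and $\epsilon_j=\theta/\lambda_j$ for $j\in J$. By (2),
$$d\le2\ell\log N,\qquad|J'|\le4\ell,\qquad\theta d\le D,\qquad\sum_{j\notin J}\lambda_j\le3D.\tag{15}$$
Also $\frac12\sum_{j\in J}\log(1/\epsilon_j)\le R$.

*Step 2: The sizes.* Let
$$M=\max(4,\ C_0,\ 3/c_0,\ 32\sqrt{C_0}/\eta),\qquad m_0=M\ell,\qquad n_*=(m_0^2N)^{1/3}.$$
Start with $n_1=N$. While $n_k>n_*$, set
$$m_k=\big\lceil m_0(N/n_k)^{1/4}\big\rceil,\qquad n_{k+1}=n_k-m_k .$$
Let $K$ be the first index with $n_K\le n_*$, and put $m_K=n_K$.

Since $N/m_0\ge N^{1/3}/(2M)$, for large $N$ and every $k<K$ we have
$$m_k/n_k\le2(N/m_0)^{-1/6}\le N^{-1/20}\le n_k^{-1/20}.$$
In particular, $n_K>0$. Moreover, $n_k\ge N^{1/3}$, so $R\le(3/M)m_k\log n_k$. Thus Lemma 1 applies with $(n,m)=(n_k,m_k)$. Its first bound applies to $J$, and its second applies to $J'$ because $|J'|\le m_k$.

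For $0<b\le1$, comparison with an integral gives $\sum_{k<K}m_kn_k^{b-1}\le N^b/b$. Taking $b=1/4$ and $b=1/2$ yields
$$\sum_{k<K}\frac1{n_k}\le\frac4{m_0},\qquad\sum_{k<K}m_k^3\le8m_0^2N.\tag{16}$$
Since $m_K^3\le m_0^2N$, any partition with these sizes has $H\le9(m_0/N)^2$. It also has $K-1\le N/m_0$.

*Step 3: The members.* Write $g_j=(g_{ij})_{i\le N}$. Let $P_1$ be the set of all firms, and let $G^1=(\Pi_{P_1}g_j)_{j\in J}$. We maintain the following property: given $S_1,\dots,S_{k-1}$, the array $G^k$ is standard Gaussian on $\mathcal H_{P_k}^J$, where $P_k$ is the set of the $n_k$ unassigned firms.

At step $k<K$, take the planted law $Q$ for the pool $P_k$ and the size $m_k$. Apply Lemma 2, with the columns in $J'$ forming the first space. Extend this coupling to a triple $(G,\tilde G,S)$ by drawing the planted set $S$ from its conditional law given $\tilde G$. Using fresh randomness, draw $(\tilde G^k,S_k)$ from the conditional law of $(\tilde G,S)$ given $G=G^k$.

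Given $S_1,\dots,S_k$, the array $\tilde G^k$ then has law $Q_{S_k}$. Put $P_{k+1}=P_k\setminus S_k$ and $G^{k+1}=\Pi_{P_{k+1}}\tilde G^k$, projecting each column. Since $A_{S_k}$ vanishes on $\mathcal H_{P_{k+1}}$, the property is preserved. Finally, let $S_K=P_K$.

Let $\Delta=\sum_{k<K}(G^k-\tilde G^k)$ be the total coupling error. Let $\mathcal A$ be the event that $\Delta_j=0$ for all $j\in J'$. By Lemmas 1 and 2, (15) and (16),
$$\Pr(\mathcal A^c)\le\sum_{k<K}\frac{4\ell\sqrt{C_0}}{n_k}\le\frac{16\sqrt{C_0}}M\le\frac\eta2.\tag{17}$$
For the other columns, Minkowski's inequality gives
$$\mathbb E\sum_{j\in J\setminus J'}|\Delta_j|^2\le\Big(\sum_{k<K}\frac{\sqrt{2C_0}\,d\,N^{1/8}}{n_k}\Big)^2\le\frac{Cd^2N^{1/4}}{\ell^2}.\tag{18}$$

*Step 4: The imbalance.* Let $u_k$ be the vector $u_{S_k}$ for the pool $P_k$. It lies in $\mathcal H_{P_k}$ and is orthogonal to $\mathcal H_{P_{k+1}}$. Hence $u_1,\dots,u_{K-1}$ form an orthonormal basis of the zero-sum vectors that are constant on each coalition. Therefore
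$$NV=(K-1)\nu^2+\sum_j\lambda_j\sum_{k<K}\langle u_k,g_j\rangle^2 .$$

Fix $j\in J$. For $l<k$ we have $\langle u_k,\tilde G_j^l\rangle=\langle u_k,G_j^{l+1}\rangle$. For $l>k$, the vector $u_k$ is orthogonal to both $G^l_j$ and $\tilde G^l_j$. Telescoping gives
$$\langle u_k,g_j\rangle=\langle u_k,\tilde G_j^k\rangle+\langle u_k,\Delta_j\rangle .$$
By Bessel's inequality, $NV\le Y$ on $\mathcal A$, where
$$\begin{aligned}Y={}&(K-1)\nu^2+\sum_{j\notin J}\lambda_j\sum_{k<K}\langle u_k,g_j\rangle^2\\&+2\sum_{j\in J}\lambda_j\sum_{k<K}\langle u_k,\tilde G_j^k\rangle^2+2\sum_{j\in J\setminus J'}\lambda_j|\Delta_j|^2 .\end{aligned}$$

The columns outside $J$ are independent of the partition, so $\mathbb E\langle u_k,g_j\rangle^2=1$ for $j\notin J$. For $j\in J$, we have $\lambda_j\mathbb E\langle u_k,\tilde G_j^k\rangle^2=\lambda_j\epsilon_j=\theta$. By (15), the first three terms of $Y$ have total mean at most $6(K-1)D\le6ND/\ell$. By (15) and (18), the last term has mean at most
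$$CN^{3/4}\,\frac d\ell\cdot\frac{\theta d}\ell\le CN^{3/4}(\log N)\frac D\ell\le\frac{CND}\ell .$$

Markov's inequality and (17) now give $V\le CD/(\eta\ell)$ with probability at least $1-\eta$. The existence of a suitable partition depends on the loadings alone, so it has at least this probability. $\blacksquare$

## Appendix E: Proof of Theorem 1

Suppose the loadings are regular and the conclusion of Theorem 2 holds. For a partition with $K\ge16$, put $m=16N/K\in[1,N]$. Then
$$K^{-s}+\underline V\ge c\Big[\Big(\frac mN\Big)^s+\frac{D(m\log N)}m\Big]\ge c\Psi_s .$$
If $K<16$, then $K^{-s}\ge c\Psi_s$ because $\Psi_s\le2$. Proposition 1 gives both lower bounds.

For the upper bounds, let $\ell$ attain the minimum in (3). The choice $m=N^{s/(s+1)}$ shows that $\Psi_s\le2N^{-s/(s+1)}$, and hence $\ell\le2N^{2/3}$. Theorem 3, with $\eta/3$ in place of $\eta$, gives a partition with $H^{s/2}+V\le C_\eta\Psi_s$. Apply Proposition 1 for $s=1$ and $s=2$. The total failure probability is at most $2\eta/3+O(N^{-1/3})$. $\blacksquare$

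## Appendix F: Proofs of Corollaries 1 and 2

*Corollary 1.* If $\nu>0$, then $\nu^2\le D\le1$, so $\Psi_s=\Theta(N^{-s/(s+1)})$. If $\nu=0$, then $D(R)\to0$ as $R\to\infty$, by dominated convergence. For any fixed $\varepsilon>0$, the choice $m=\varepsilon N^{s/(s+1)}$ then gives $\Psi_s\le(\varepsilon^s+o(1))N^{-s/(s+1)}$. $\blacksquare$

*Corollary 2.* Here $D(R)=e^{-2R/d}$. The first term of (3) increases in $m$ and the second decreases. If they are equal at $\hat m$, then $\Psi_s$ is within a factor of two of $(\max(1,\hat m)/N)^s$. The equation for $\hat m$ is $xe^x=B$, where
$$x=\frac{2\hat m\log N}{(s+1)d},\qquad B=\frac{2N^{s/(s+1)}\log N}{(s+1)d}.$$
Since $e^x-1\le xe^x\le e^{2x}-1$, we have $\frac12\log(1+B)\le x\le\log(1+B)$. Thus $\hat m=\Theta(m_s)$. The quantity $m_s$ increases in $d$ and is at least $1/2$ at $d=1$, for $N\ge3$. Hence $\Psi_s=\Theta((m_s/N)^s)$, and Theorem 1 gives the stated orders.

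If $d\le N^{s/(s+1)-\varepsilon}$, then $m_s=\Theta(d)$. Also $m_2/N^{2/3}=\log(1+u)/u$ with $u=N^{2/3}(\log N)/d$. This is bounded away from zero exactly when $u$ is bounded. These facts prove part 1 and the order in part 2. Theorem 3 with $\ell=d$ gives $H\le C_\eta(d/N)^2$ and $V\le C_\eta N^{-2}$. By Proposition 1, that partition attains both orders.

For part 3, let constants depend also on $d$ and $A$. For regular loadings, Proposition 1 shows that such a partition has $K\ge cN$ and $\underline V\le C/N^2$. For large $N$ no $v_k$ exceeds $1$, since $w_k\ge1/N$. Hence $NV\le C/N$.

For a fixed partition, $dNV$ is chi-square with $r=d(K-1)$ degrees of freedom. Such a variable is at most $z\le r$ with probability at most $(ez/r)^{r/2}$. There are at most $2^NN^{N-K}$ partitions into $K$ coalitions, as one sees by choosing a representative of each coalition and assigning the other firms. So, for $K\ge cN$, the probability that one of them has $NV\le C/N$ is at most
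$$C^NN^{N-(d+1)K+d}.$$
The sum of these bounds over all $K$ with $N/K<d+1-\varepsilon$ tends to zero. $\blacksquare$
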